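\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Index}{Index}
\DeclareMathOperator{\mix}{mix}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\title[Index and stability in tensor decomposition]{Index \& Stability of Critical Points for Orthogonal Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study least-squares decomposition of an orthogonally decomposable tensor of order $n\ge3$ and prove a lower bound on the Hessian index that requires no symmetry of the critical point. For order three and exact rank, every critical point whose normalized Gram matrix has least eigenvalue at least $1/2$ is a global minimizer or a strict saddle. Above $1/2$, and for equal weights, the index grows at least linearly with the loss. If the squared norms of the rank-one terms are penalized with weight $\gamma\ge1/(n-2)$, no conditioning is needed: for any number of terms, every nonzero factor of every second-order critical point is exactly parallel to a true component. For order three this threshold is sharp. For each $\gamma<1$, including $\gamma=0$, a finite geometry yields local minima with positive definite Hessian whose factors are all nearly orthogonal to all true components. At exact rank it yields non-degenerate minima that leave almost all of the tensor unexplained.
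\end{abstract}

\maketitle

\section{Introduction}
A common way to decompose a symmetric tensor $T$ of order $n\ge3$ on $\RR^d$ is to apply a local method to
\begin{equation}\label{eq:loss}
\cL_\gamma(W)=\Big\|\sum_{i=1}^k\epsilon_i w_i^{\otimes n}-T\Big\|^2+\gamma\sum_{i=1}^k\|w_i^{\otimes n}\|^2 .
\end{equation}
Here $w_1,\dots,w_k$ are the rows of a real $k\times d$ matrix $W$, the signs $\epsilon_i$ are fixed (and taken positive for odd $n$), the norm is the Frobenius norm, and $\gamma\ge0$. The case $\gamma=0$ is ordinary least squares. Ge, Huang, Jin and Yuan \cite{GHJY} noted, for order four, that it is unclear whether least squares has the strict saddle property when $T$ has orthogonal components, and turned to a different objective. Arjevani and Vinograd \cite{AV} computed the Hessian along several highly symmetric families of critical points of $\cL_0$. They found degenerate saddles, and they conjectured that the number of descent directions at a critical point increases with its loss. The present article asks what can be said about \emph{all} critical points: when must a critical point with incorrect factors be unstable, and in how many directions?

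\section{Main results}\label{sec:main}
Throughout, $T$ is orthogonally decomposable. After an orthogonal change of coordinates,
\[
T=\sum_{a=1}^d\beta_a e_a^{\otimes n},
\]
with arbitrary real weights $\beta_a$, some of which may vanish. We write $T_e$ for the tensor with all weights equal to one. The \emph{index} of a critical point is the number of negative eigenvalues of the Hessian. A critical point of positive index is a \emph{strict saddle}, and one of index zero is \emph{second-order critical}. The results are as follows.

\begin{itemize}[leftmargin=*]
\item The index is bounded below in terms of how many true components the factors mix. For least squares this proves the qualitative index--loss principle of \cite{AV} at all well-conditioned critical points, with the optimal linear rate.
\item For $\gamma\ge1/(n-2)$, no second-order critical point has an incorrect factor, whatever the values of $k$, $d$ and $\beta$.
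\item For $n=3$ and every $\gamma<1$ there are non-degenerate local minima all of whose factors are incorrect. Thus $\gamma=1$ is the exact threshold for order three.
\end{itemize}
The main identity and the construction are given in the body of the paper, and the remaining proofs in the appendix.

\subsection{The index of a critical point}
Zero rows of $W$ contribute nothing to \eqref{eq:loss} and are ignored in the following definitions. Put
\[
v_i=\frac{w_i}{|w_i|},\qquad \alpha_i=\epsilon_i|w_i|^n,\qquad G_{ij}=\ip{v_i,v_j},
\]
so that the $i$th term is $\alpha_iv_i^{\otimes n}$. Let $G^{\circ p}$ be the entrywise $p$th power of $G$, and set
\[
\lambda(W)=\lambda_{\min}(G^{\circ(n-2)})\in[0,1].
\]
Join two indices $a,b\in\{1,\dots,d\}$ if some row of $W$ is nonzero in both columns. Let $\mix(W)$ be $d$ minus the number of connected components of this graph. Thus $\mix(W)=0$ exactly when every row lies on a coordinate axis.

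\begin{theorem}\label{thm:index}
Let $W\ne0$ be a critical point of $\cL_\gamma$, and put
\[
\theta=(n-2)\gamma+(n-1)\lambda(W).
\]
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $\theta>1$, then $\Index(W)\ge(1-1/\theta)\mix(W)$.
\item If $\theta\ge1$ and $W$ is second-order critical, then $\mix(W)=0$.
\end{enumerate}
\end{theorem}

For $n=3$, $\lambda(W)$ is small for a typical square matrix and is zero when there are more than $d$ nonzero rows. A second bound covers such matrices. Let $\mu=\max_{i\ne j}|G_{ij}|$, with $\mu=0$ if there is a single row, and let $\|G\|$ be the operator norm.

\begin{theorem}\label{thm:incoherent}
If a critical point $W\neq0$ of $\cL_\gamma$ satisfies
\begin{equation}\label{eq:incoh}
2(n-1)\,\mu^{n-2}\|G\|<(n-2)\big(\gamma+\lambda_{\min}(G^{\circ(n-1)})\big),
\end{equation}
then $\Index(W)\ge\mix(W)$.
\end{theorem}

For $n=3$ and $\gamma=0$, condition \eqref{eq:incoh} reads $4\mu\|G\|<\lambda_{\min}(G^{\circ2})$. It describes a large region of parameter space. A Gaussian matrix with $d\le k\le c\,d^{3/2}/\sqrt{\log d}$ lies in it with high probability, since then $\mu=O(\sqrt{\log d/d})$, $\|G\|=O(k/d)$ and $\lambda_{\min}(G^{\circ2})\ge1/2$ (see \cite{BMMP} for the last estimate).

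\subsubsection{Least squares}
\begin{cor}\label{cor:ls}
Let $W$ be a critical point of $\cL_0$ without zero rows.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Suppose that $\lambda(W)\ge1/(n-1)$ or that \eqref{eq:incoh} holds. Then either $W$ is a strict saddle, or its $k$ terms are $k$ distinct terms $\beta_ae_a^{\otimes n}$ of $T$. In particular, if $k$ is the number of nonzero weights, $W$ is a strict saddle or a global minimizer.
\item If $T=T_e$, $k=d$, $W$ is invertible and $\lambda(W)>1/(n-1)$, then
\[
\Index(W)\ \ge\ \frac12\Big(1-\frac1{(n-1)\lambda(W)}\Big)\,\cL_0(W).
\]
\end{enumerate}
\end{cor}

The saddles of index zero found in \cite{AV} for the Frobenius norm have zero rows, and so fall outside the hypothesis. The quantitative relation proposed there is
\begin{equation}\label{eq:conj}
\cL_0(W)/d\ \approx\ \Index(W)/d^2 .
\end{equation}
It asks for $d$ times more descent directions than part (b) supplies. The linear rate is nevertheless the correct one.

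\begin{prop}\label{prop:linear}
Let $n=3$, $T=T_e$ and $k=d$. There are constants $\ell_0>0$ and $\lambda_0>1/2$ such that, for each integer $1\le j\le d/3$, the function $\cL_0$ has an invertible critical point with $\lambda(W)=\lambda_0$, loss $j\ell_0$ and index at most $9j$.
\end{prop}

\subsubsection{The regularized objective}
When $\gamma\ge1/(n-2)$, the condition $\theta\ge1$ holds at every point.

\begin{cor}\label{cor:ridge}
Let $\gamma\ge1/(n-2)$, and let $k$, $d$ and $\beta$ be arbitrary. At a second-order critical point of $\cL_\gamma$, every nonzero term equals
\[
\frac{\beta_a}{k_a+\gamma}\,e_a^{\otimes n}
\]
for some $a$, where $k_a$ is the number of nonzero rows parallel to $e_a$. Gradient flow converges to such a point from Lebesgue-almost every initial point.
\end{cor}

So the penalty does not bias the directions, and the weight of each component found can be read off exactly. No assumption is made on the scale of the initialization. The corollary does not assert that every component is found, since rows may vanish or share an axis.

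The conclusion is stable under perturbation of the target, with constants independent of the dimension.

\begin{prop}\label{prop:noise}
Replace $T$ in \eqref{eq:loss} by $T+E$, where $E$ is symmetric and $|E(x_1,\dots,x_n)|\le\delta$ for all unit vectors $x_1,\dots,x_n$. Every second-order critical point with $\theta>1$ satisfies
\[
\sum_i\alpha_i^2\Big(1-\max_a\ip{v_i,e_a}^2\Big)\le\frac{4(n-1)^2}{(\theta-1)^2}\,k\delta^2 .
\]
\end{prop}

It also holds for the non-symmetric CANDECOMP/PARAFAC model.

\begin{prop}\label{prop:cp}
Consider $\|\sum_it_i-T\|^2+\gamma\sum_i\|t_i\|^2$ as a function of the factors of $t_i=w_i^1\otimes\dots\otimes w_i^n$. At a second-order critical point, let $G^1,\dots,G^n$ be the Gram matrices of the normalized factors of the nonzero terms. Let $\lambda\ge0$ be a lower bound for the eigenvalues of the entrywise product of any $n-2$ of them. If $(n-2)\gamma+(n-1)\lambda>1$, then each $t_i$ is a multiple of some $e_a^{\otimes n}$.
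\end{prop}

\subsection{Symmetric spurious minima}
Below the threshold the picture changes completely.

\begin{theorem}\label{thm:sharp}
Let $n=3$, $T=T_e$ and $0\le\gamma<1$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item For every sufficiently large prime $q$, with $d=q^2+q$ and $k=q^3$, the function $\cL_\gamma$ has a non-global local minimum $\fM(q)$ with positive definite Hessian. As $q\to\infty$,
\begin{gather*}
\max_{i,a}|\ip{v_i,e_a}|=O(d^{-1/4}),\qquad \cL_\gamma(\fM(q))=\frac{\gamma d}{1+\gamma}+O(\sqrt d),\\
\mu\|G\|\to1,\qquad\lambda_{\min}(G^{\circ2})\to1 .
\end{gather*}
\item For every sufficiently large $d$, with $k=d$, the function $\cL_\gamma$ has a non-global local minimum with positive definite Hessian and loss $(1-o(1))d$.
\end{enumerate}
\end{theorem}

Corollary~\ref{cor:ridge} and part (a) show that, for order three, the factors of all local minima are correct in all dimensions \emph{if and only if} $\gamma\ge1$. For $\gamma=0$, part (a) gives a stable fit with relative squared error $O(d^{-1/2})$ in which no factor is close to any component. It also shows that the constant $4$ in the condition $4\mu\|G\|<\lambda_{\min}(G^{\circ2})$ cannot be replaced by any number less than $1$.

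For $\gamma=0$, part (b) is in the exact setting of \cite{AV}. At these points the left side of \eqref{eq:conj} tends to one, while there is no descent direction of any order. The variant of \eqref{eq:conj} in \cite{AV} that counts higher-order descent directions therefore fails as well. Being non-degenerate, the minima attract open sets of initial points and persist under small perturbations of the target.

\subsection{Related work}
For $k=1$ the problem amounts to optimizing $T(x,\dots,x)$ on the sphere. For orthogonally decomposable $T$, the local maxima, the critical points and the level sets of this function are understood \cite{AGHKT,Robeva,Siu}. For $k>1$, a strict saddle theorem is proved in \cite{GHJY} for an objective designed for that purpose. Spurious minima of $\cL_0$ for the target $T_e$ were reported numerically in \cite{ABF}, with Hessians verified to be approximately positive semi-definite. Symmetric families of critical points are analyzed in \cite{AV,Arj}. Bad local minima are constructed for other targets in \cite{Wang}, at zero weights for even order in \cite{ABK}, and for a Tucker model in \cite{Furman}. We know of no earlier result that constrains all second-order critical points of \eqref{eq:loss} for order three and general $k$.

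A separate line of work follows the trajectory of gradient methods from a small initialization \cite{GRWZ,RNWL,YGG}. Those results describe the order in which components are found. Ours concern the possible end points from arbitrary initializations.

Several ingredients are borrowed. The sum of the squared norms of the rank-one terms is used to control degenerate decompositions in \cite{PTC}. The relation \eqref{eq:center} below says that diagonal matrices belong to the center of $T$ in the sense of Harrison \cite{Harrison}. Proving instability by testing the second variation on a natural family of vector fields is in the spirit of Lawson and Simons \cite{LS}. The incidence structure of Section~\ref{sec:family} is the classical Laguerre plane, equivalently an orthogonal array of Bush \cite{Bush}. The reduction to a fixed point space is as in \cite{AV}.

\subsection{Organization of the paper}
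Section~\ref{sec:prelim} records the gradient and the Hessian. Section~\ref{sec:inv} proves the identity behind all the positive results. Section~\ref{sec:family} constructs $\fM(q)$ and proves Theorem~\ref{thm:sharp}, using a spectral estimate established in Appendix~\ref{app:GN}. The other statements of this section are proved in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}
We regard tensors as multilinear forms, write $v^{p}$ for $p$ repeated arguments, and denote by $\sym$ the orthogonal projection onto symmetric tensors. The following is used repeatedly: if the Gram matrix of $y_1,y_2,\dots$ has least eigenvalue $\lambda$, then
\begin{equation}\label{eq:schur}
\Big\|\sum_ix_i\otimes y_i\Big\|^2\ge\lambda\sum_i\|x_i\|^2 .
\end{equation}
To see this, expand the $x_i$ in an orthonormal basis.

Put $S=\sum_i\alpha_iv_i^{\otimes n}$, and let $R$ be the target minus $S$. The gradient of $\cL_\gamma$ with respect to a zero row vanishes. For a nonzero row it vanishes exactly when
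\begin{equation}\label{eq:crit}
R(v_i^{n-1},\cdot)=\gamma\alpha_iv_i .
\end{equation}
Freezing variables can only lower the index, so we vary only the nonzero rows. For the same reason, the lower bounds on the index remain valid if each term carries a trainable coefficient, as in \cite{AV}.

Given $u=(u_i)$, replace $w_i$ by $w_i+t|w_i|u_i/\alpha_i$. The $i$th term becomes $\alpha_i(v_i+tu_i/\alpha_i)^{\otimes n}$. The coefficient of $t^2$ in $\cL_\gamma$ is then $nH(u)$, where
\begin{align}
H(u)&=N(u)-K(u)+2(n-1)\gamma\sum_i\ip{v_i,u_i}^2,\label{eq:hess}\\
N(u)&=n\Big\|\sum_i\sym(v_i^{\otimes(n-1)}\otimes u_i)\Big\|^2,\notag\\
K(u)&=\sum_i\Big(\frac{n-1}{\alpha_i}R(v_i^{n-2},u_i,u_i)-\gamma|u_i|^2\Big).\notag
\end{align}
Thus $H$ is congruent to the Hessian in the nonzero rows. The form $K$ is block diagonal, with one block per row. The Gauss--Newton form $N$ is positive semi-definite, and $N=A+(n-1)B$ with
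\[
A(u)=\sum_{i,j}G_{ij}^{n-1}\ip{u_i,u_j},\qquad B(u)=\sum_{i,j}G_{ij}^{n-2}\ip{v_i,u_j}\ip{v_j,u_i}.
\]
We write $|u|^2=\sum_i|u_i|^2$ and call $u$ \emph{tangential} if $u_i\perp v_i$ for all $i$. For tangential $u$ we have $H(u)=N(u)-K(u)$, and
\begin{equation}\label{eq:single}
N(u)=|u|^2\quad\text{if $u$ is tangential and supported on one row.}
\end{equation}

\section{Invariance properties}\label{sec:inv}
Besides its finite symmetries, $T$ has an invariance of a different kind. For a diagonal matrix $D$, let $D_p$ denote $D$ acting on the $p$th factor of $(\RR^d)^{\otimes n}$. These operators are self-adjoint and commute. With $\Delta=D_1-D_2$,
\begin{equation}\label{eq:center}
\Delta T=0 .
\end{equation}
The diagonal group does not preserve the loss. However, \eqref{eq:center} allows the target to be eliminated from the second variation along its orbits. Define the tangential variation $u^D$ by
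\[
u_i^D=\alpha_i\big(Dv_i-\ip{v_i,Dv_i}v_i\big).
\]
It vanishes exactly when $D$ is constant on the support of every row. Hence
\begin{equation}\label{eq:dim}
\dim\{u^D: D\text{ diagonal}\}=\mix(W).
\end{equation}

\begin{lemma}\label{lem:key}
Let $W$ be a critical point of $\cL_\gamma$ for the target $T+E$, with $E$ symmetric. For every diagonal $D$,
\begin{equation}\label{eq:key}
K(u^D)=(n-2)\gamma|u^D|^2+\frac{n-1}2\|\Delta S\|^2-\frac{n-1}2\ip{E,\Delta^2S},
\end{equation}
and
\begin{equation}\label{eq:wedge}
\tfrac12\|\Delta S\|^2=A(u^D)-B(u^D)\ge\lambda(W)\,|u^D|^2 .
\end{equation}
In particular, $K(u^D)\ge\theta|u^D|^2$ when $E=0$.
\end{lemma}

\begin{proof}
Fix a row, drop its index, and put $m=\ip{v,Dv}$ and $u=\alpha(Dv-mv)$. By \eqref{eq:crit},
\begin{align*}
\alpha^{-1}R(v^{n-2},u,u)&=\alpha R(v^{n-2},Dv,Dv)-\gamma\alpha^2m^2,\\
0&=\alpha R(v^{n-2},v,D^2v)-\gamma\alpha^2|Dv|^2 .
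\end{align*}
Subtract, and use $|u|^2=\alpha^2(|Dv|^2-m^2)$ and the symmetry of $R$. This gives
\[
\alpha^{-1}R(v^{n-2},u,u)=\gamma|u|^2-\tfrac12\ip{R,\Delta^2(\alpha v^{\otimes n})}.
\]
Now sum over the rows. By \eqref{eq:center} we have $\Delta R=\Delta E-\Delta S$, and \eqref{eq:key} follows.

For \eqref{eq:wedge}, observe that
\begin{equation}\label{eq:DS}
\Delta S=\sum_i(u_i^D\otimes v_i-v_i\otimes u_i^D)\otimes v_i^{\otimes(n-2)} .
\end{equation}
Expanding the squared norm gives the equality. The $i$th bracket has squared norm $2|u_i^D|^2$, so \eqref{eq:schur} gives the inequality.
\end{proof}

\begin{rem}
By \eqref{eq:single}, a second-order critical point has $K(u)\le|u|^2$ for all tangential $u$. For $\gamma=0$ and $E=0$ the lemma therefore gives, with no hypothesis on $W$,
\[
(n-1)\Big\|\sum_i\Delta t_i\Big\|^2\le\sum_i\|\Delta t_i\|^2,\qquad t_i=\alpha_iv_i^{\otimes n}.
\]
Incorrect terms can be stable only if their off-diagonal parts largely cancel. The construction below arranges such cancellation while keeping the factors pairwise nearly orthogonal.
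\end{rem}

\section{A family of symmetry breaking minima}\label{sec:family}
In this section $n=3$, $T=T_e$ and $0\le\gamma<1$. Implied constants are absolute.

\subsection{Null planes over a finite field}
Let $q$ be an odd prime, and equip $\FF_q^3$ with the non-degenerate form
\[
z\cdot z'=z_0z_2'+z_2z_0'-2z_1z_1' .
\]
Let $\cC$ be the set of nonzero $z$ with $z\cdot z=0$. Its elements are the nonzero vectors $s(\xi^2,\xi\eta,\eta^2)$, and
\begin{equation}\label{eq:product}
s(\xi^2,\xi\eta,\eta^2)\cdot s'(\xi'^2,\xi'\eta',\eta'^2)=ss'(\xi\eta'-\xi'\eta)^2 .
\end{equation}
So $\cC\cup\{0\}$ is a union of $q+1$ \emph{null lines}, $|\cC|=q^2-1$, and distinct null lines are not orthogonal. Any three null lines span $\FF_q^3$, since otherwise the form would vanish on a plane.

A \emph{null plane} is a set $\{c:z\cdot c=b\}$ with $z\in\cC$ and $b\in\FF_q$. There are $d=q^2+q$ null planes, forming $q+1$ parallel classes of size $q$. We index the columns of $W$ by null planes and the rows by the $k=q^3$ points $c\in\FF_q^3$.

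Let $V\subset\RR^d$ be the space of vectors summing to zero on each parallel class, and let $P$ be the orthogonal projection onto $V$. Let $\one$ be the all-ones vector, and let $\one_c$ be the indicator of the $q+1$ null planes through $c$. Define the unit vectors
\[
\varphi_c=\frac{\one_c-\one/q}{\nu}\in V,\qquad \iota=\frac{\one}{\sqrt d},\qquad\text{where }\nu^2=\frac{q^2-1}{q}.
\]
For $c$ uniformly random, the planes through $c$ in any three distinct classes are independent and uniform. Moreover $\nu\varphi_c$ is the sum of the vectors $Pe_a$ over the planes $a$ through $c$, and the summand from each class has mean zero. Therefore
\begin{equation}\label{eq:moments}
\sum_c\varphi_c=0,\qquad\sum_c\varphi_c^{\otimes2}=\frac{q^2}{\nu^2}P,\qquad\sum_c\varphi_c^{\otimes3}=\frac{q^2}{\nu^3}T_0,
\end{equation}
where $T_0=\sum_a(Pe_a)^{\otimes3}$.

\subsection{The fixed point space}
The affine isometries of $\FF_q^3$ permute the points and the null planes, and so act on $W$ preserving $\cL_\gamma$. They are transitive on points. By Witt's theorem, the stabilizer of a point has two orbits on null planes: those that contain the point and those that do not. The fixed point space is therefore two-dimensional, and an open part of it is given by
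\[
w_c=\rho^{1/3}(\varphi_c+\tau\iota),\qquad \rho=\frac{\nu^3x}{q^2},\quad\tau=\frac{y}{x\nu\sqrt d},\qquad x>0,\ y\in\RR .
\]
By \eqref{eq:moments},
\begin{equation}\label{eq:S}
S=xT_0+yT_1+\frac{y^3}{(q+1)x^2}\,T_2,\qquad T_1=\frac{3\sym(\iota\otimes P)}{\sqrt d},\quad T_2=\frac{\iota^{\otimes3}}{\sqrt d}.
\end{equation}
The tensors $T_0,T_1,T_2$ are mutually orthogonal and satisfy $\ip{T,T_j}=\|T_j\|^2$, with
\[
\|T_0\|^2=\nu^2(q-2),\qquad\|T_1\|^2=3-3/q,\qquad\|T_2\|^2=1/d .
\]
The penalty equals $\gamma x^2(\nu^6/q)(1+\tau^2)^3$. On the rectangle $1/4\le x\le2$, $0\le y\le2$ we have $\tau=O(q^{-3/2})$, and hence, uniformly,
\[
\cL_\gamma=d+\nu^2(q-2)(x^2-2x)+\gamma\frac{\nu^6}{q}x^2+3(y^2-2y)+O(1/q).
\]
Both $\nu^2(q-2)$ and $\nu^6/q$ equal $q^2+O(q)$. For large $q$ the minimum over the rectangle is therefore attained at an interior point, where
\begin{equation}\label{eq:xy}
x=\frac1{1+\gamma}+O(1/q),\qquad y=1+O(q^{-1/2}).
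\end{equation}
Call this point $\fM(q)$. The gradient of an invariant function at a fixed point lies in the fixed point space, so $\fM(q)$ is a critical point of $\cL_\gamma$. Its loss is $\gamma d/(1+\gamma)+O(q)$, and equals $3q+O(1)$ when $\gamma=0$.

\subsection{The Hessian}
Although the rows span only about $k^{2/3}$ dimensions, their Gauss--Newton form has nearly the same lower bound as that of an orthonormal system.

\begin{lemma}\label{lem:GN}
Let $u_c$, $c\in\FF_q^3$, be vectors in any Euclidean space containing $\RR^d$. Then
\[
3\Big\|\sum_c\sym(\varphi_c^{\otimes2}\otimes u_c)\Big\|^2\ge\big(1-O(q^{-1/2})\big)|u|^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:GN}. At $\fM(q)$ we have $v_c=(\varphi_c+\tau\iota)/\sqrt{1+\tau^2}$. By \eqref{eq:moments}, the tensors $(1+\tau^2)\sum_cv_c^{\otimes2}\otimes u_c$ and $\sum_c\varphi_c^{\otimes2}\otimes u_c$ differ in norm by at most
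\[
(2\tau q/\nu+\tau^2q^{3/2})\,|u|=O(1/q)\,|u|.
\]
Consequently
\begin{equation}\label{eq:Nlower}
N(u)\ge\big(1-O(q^{-1/2})\big)|u|^2\quad\text{for all }u.
\end{equation}

Next we bound $K$. In this paragraph, errors in matrices are measured in operator norm. By \eqref{eq:S},
\[
R(v_c,\cdot,\cdot)=\diag(\varphi_c)-xP\diag(\varphi_c)P+O(1/q).
\]
The matrix $\diag(\varphi_c)(I-P)$ is block diagonal with respect to the parallel classes. Each block has rank one and norm $1/\sqrt{q(q+1)}$. Hence
\[
R(v_c,\cdot,\cdot)=(1-x)\diag(\varphi_c)+O(1/q).
\]
The entries of $\varphi_c$ are at most $1/\nu$ in absolute value, and $\alpha_c=\rho(1+\tau^2)^{3/2}$. Using \eqref{eq:xy},
\[
\frac{\|R(v_c,\cdot,\cdot)\|_{\mathrm{op}}}{\alpha_c}\le\frac{|1-x|}{x}\cdot\frac{q^2}{\nu^4}+O(q^{-1/2})=\gamma+O(q^{-1/2}).
\]
So $K(u)\le(\gamma+O(q^{-1/2}))|u|^2$. Together with \eqref{eq:hess} and \eqref{eq:Nlower} this gives
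\begin{equation}\label{eq:PD}
H(u)\ge\big(1-\gamma-O(q^{-1/2})\big)|u|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sharp}}
(a) By \eqref{eq:PD}, the Hessian at $\fM(q)$ is positive definite for large $q$. The minimum is not global: two terms $e_a^{\otimes3}/(2+\gamma)$ for each $a$, with the other rows zero, give the smaller loss $\gamma d/(2+\gamma)$. The entries of $v_c$ are $O(q^{-1/2})=O(d^{-1/4})$.

Two distinct points lie on $j\in\{0,1,2\}$ common null planes, and $j=2$ occurs. The corresponding entry of $G$ is $(j-1)/q+O(q^{-2})$, so $\mu\sim1/q$. By \eqref{eq:moments}, $\|G\|\sim q$. Applying \eqref{eq:Nlower} to multiples of a vector orthogonal to $\RR^d$ gives $\lambda_{\min}(G^{\circ2})\ge1-o(1)$. This eigenvalue is at most $1$, because $G^{\circ2}$ has unit diagonal.

(b) Given $d$, let $q$ be the largest prime with $q^3\le d$. By the prime number theorem, $j=d-q^3=o(d)$. Form the block matrix $\fM(q)\oplus(1+\gamma)^{-1/3}I_j$, and append $q^3-q^2-q$ zero columns to obtain a $d\times d$ matrix. For each row, $R(v_i,\cdot,\cdot)$ is supported on the columns of that row's block and is unaffected by the other columns. So \eqref{eq:crit} holds.

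The form $N$ does not couple orthogonal rows. On the rows of $\fM(q)$, the bound \eqref{eq:PD} remains valid, since Lemma~\ref{lem:GN} allows additional coordinates. A row with $v_i=e_a$ contributes
\[
(1+\gamma)\big(|u_i|^2+2\ip{u_i,e_a}^2\big)
\]
to $H$. The Hessian is therefore positive definite. Each zero column contributes $1$ to the loss, and the two blocks contribute $o(d)$. The point is not global, because $(1+\gamma)^{-1/3}I_d$ has loss less than $d/2$. \qed

\section{Concluding remarks}
For orthogonally decomposable targets, cancellation among the rank-one terms is the only mechanism that can stabilize incorrect factors. Good conditioning rules it out, and so does a sufficiently strong penalty. In either case the index bounds the amount of mixing, which is the sense in which the principle observed in \cite{AV} holds for critical points without symmetry.

Three questions remain open. First, the minima of Theorem~\ref{thm:sharp} have linearly dependent rows. We do not know whether $\cL_0$ has an invertible spurious minimum for $n=3$ and $k=d$. By Corollary~\ref{cor:ls}, such a minimum would have $\lambda(W)<1/2$. Second, we have shown that the threshold $1/(n-2)$ is sharp only for $n=3$. Third, Lemma~\ref{lem:key} relies on the Frobenius inner product and does not cover the cubic-Gaussian norm also studied in \cite{AV}.

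\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:index}}
(a) Regard $K$ as a self-adjoint operator on the space of tangential variations. By Lemma~\ref{lem:key}, \eqref{eq:dim} and the min-max principle, its spectral subspace $\cU$ for $[\theta,\infty)$ has dimension at least $\mix(W)$.

Since $K$ is block diagonal, $\cU$ has an orthonormal basis of variations each supported on one row. By \eqref{eq:single}, the restriction of $N$ to $\cU$ has trace $\dim\cU$. This restriction is positive semi-definite, so at most $\theta^{-1}\dim\cU$ of its eigenvalues are $\ge\theta$. Every nonzero $u$ in the span of the remaining eigenvectors satisfies $N(u)<\theta|u|^2\le K(u)$, and hence $H(u)<0$. This span has dimension at least $(1-1/\theta)\mix(W)$.

(b) Suppose that $H\ge0$ and that $u=u^D$ has $u_i\ne0$ for some $D$ and $i$. Let $u^{(j)}$ be the variation that equals $u_j$ in row $j$ and is zero elsewhere. By \eqref{eq:single} and Lemma~\ref{lem:key},
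\[
0\le\sum_jH(u^{(j)})=|u|^2-K(u)\le(1-\theta)|u|^2\le0 .
\]
Thus $K(u)=|u|^2$ and $H(u^{(i)})=0$. As $H$ is positive semi-definite, $u^{(i)}$ lies in its kernel. For $j\neq i$, pair $u^{(i)}$ with the variation that places the vector $u_i$ in row $j$. Since $u_i\perp v_i$, the result is $G_{ij}^{n-1}|u_i|^2$. Therefore $G_{ij}=0$ for all $j\ne i$.

The $i$th summand of \eqref{eq:DS} is then orthogonal to the others. Applying \eqref{eq:schur} to the others, we obtain from \eqref{eq:key}
\[
K(u)\ge(n-1)|u_i|^2+\theta\sum_{j\ne i}|u_j|^2>|u|^2,
\]
a contradiction. So $u^D=0$ for every $D$, and $\mix(W)=0$. \qed

\subsection{Proof of Theorem~\ref{thm:incoherent}}
For $u=u^D$, Lemma~\ref{lem:key} and $N=A+(n-1)B$ give the identity
\[
H(u)=2(n-1)B(u)-(n-2)\big(A(u)+\gamma|u|^2\big).
\]
By \eqref{eq:schur}, $A(u)\ge\lambda_{\min}(G^{\circ(n-1)})|u|^2$. The diagonal terms of $B(u)$ vanish because $u$ is tangential, so
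\[
|B(u)|\le\mu^{n-2}\sum_{i,j}\ip{v_i,u_j}^2\le\mu^{n-2}\|G\|\,|u|^2 .
\]
Under \eqref{eq:incoh}, $H$ is therefore negative definite on the space in \eqref{eq:dim}. \qed

\subsection{Proofs of Corollaries~\ref{cor:ls} and~\ref{cor:ridge}}
Suppose that $\{a\}$ is a connected component of the graph defining $\mix(W)$. The nonzero terms that involve column $a$ have the form $c_ie_a^{\otimes n}$. If there are $k_a\ge1$ of them, \eqref{eq:crit} reads $\beta_a-\sum_jc_j=\gamma c_i$. Hence
\begin{equation}\label{eq:axis}
c_i=\beta_a/(k_a+\gamma)\qquad\text{if $\gamma>0$ or $k_a=1$.}
\end{equation}

Under the hypotheses of Corollary~\ref{cor:ls}, some entrywise power of $G$ is positive definite. So no two rows are parallel, and $k_a\le1$. Part (a) now follows from \eqref{eq:axis} and Theorems~\ref{thm:index} and~\ref{thm:incoherent}.

For part (b), note that $S$, $T$ and the loss split over the connected components. There are no zero columns, so by \eqref{eq:axis} a component of size one contributes no loss. On a component of size $d'\ge2$, \eqref{eq:crit} shows that $R$ is orthogonal to $S$. Its loss is therefore at most $d'$, and $d'\le2(d'-1)$. Summing gives $\cL_0(W)\le2\mix(W)$, and Theorem~\ref{thm:index}(a) applies.

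The first assertion of Corollary~\ref{cor:ridge} follows from Theorem~\ref{thm:index}(b) and \eqref{eq:axis}. For the second, $\cL_\gamma$ is a coercive polynomial, so its gradient trajectories are bounded. A bounded gradient trajectory of an analytic function converges to a critical point \cite{Loj}. The initial points whose trajectories converge to a strict saddle form a set of measure zero; see \cite{BRTW} for this consequence of the center-stable manifold theorem. \qed

\subsection{Proof of Proposition~\ref{prop:linear}}
Let $d=3$, and let $J$ be the all-ones matrix. The matrices $W=t(I+(r-1)J/3)$ with $t\ne0$ form an open subset of the space fixed by simultaneous permutations of rows and columns. On this set,
\[
3\cL_0=9-2t^3(r^3+6r+2)+t^6(r^6+6r^2+2).
\]
This function is critical when $t^3=(r^3+6r+2)/(r^6+6r^2+2)$ and
\[
(r^2+2)(r^6+6r^2+2)-(r^3+6r+2)(r^5+2r)=0 .
\]
The left side equals $12$ at $r=-1$ and $-108$ at $r=-2$. So there is a root in $(-2,-1)$, and there $t\neq0$. We obtain an invertible critical point $W_0$ with $\lambda_0=\lambda(W_0)=3/(r^2+2)>1/2$. The vectors $(r^3,r,1)$ and $(1,1,1)$ are not proportional, so by the Cauchy--Schwarz inequality its loss $\ell_0$ is positive.

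The direct sum of $j$ copies of $W_0$ and $I_{d-3j}$ is critical, with loss $j\ell_0$ and $\lambda(W)=\lambda_0$. The form $K$ depends only on the $9j$ coordinates inside the copies of $W_0$. Hence $H=N\ge0$ on a subspace of codimension $9j$. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}
Put $\omega_i=1-\sum_a\ip{v_i,e_a}^4$ and $X=\sum_i\alpha_i^2\omega_i$. We sum \eqref{eq:key} over the $d$ matrices $D=e_ae_a^\top$. For these,
\[
\sum_D|u^D|^2=X,\qquad \frac12\sum_D\Delta^2S=\sum_i\alpha_iM_i\otimes v_i^{\otimes(n-2)},
\]
where $M_i$ is the off-diagonal part of $v_iv_i^\top$. The matrix $M_i$ has trace zero, at most one positive eigenvalue, and Frobenius norm $\sqrt{\omega_i}$. Its nuclear norm is therefore at most $2\sqrt{\omega_i}$, and
\[
\Big|\frac12\sum_D\ip{E,\Delta^2S}\Big|\le2\delta\sum_i|\alpha_i|\sqrt{\omega_i}\le2\delta\sqrt{kX}.
\]
Second-order criticality and \eqref{eq:single} give $K(u^D)\le|u^D|^2$. By Lemma~\ref{lem:key}, $\theta X-2(n-1)\delta\sqrt{kX}\le X$. The claim follows because $1-\max_a\ip{v_i,e_a}^2\le\omega_i$. \qed

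\subsection{Proof of Proposition~\ref{prop:cp}}
Write a nonzero term as $t=\alpha\,v^1\otimes\dots\otimes v^n$ with unit factors; in this proof superscripts label the factors. Criticality says that contracting $R$ with all factors except the $p$th gives $\gamma\alpha v^p$. For diagonal $D$, put
\[
m_p=\ip{v^p,Dv^p},\qquad u^p=\alpha(Dv^p-m_pv^p),\qquad\Delta_{pr}=D_p-D_r .
\]
Replace each $v^p$ by $v^p+su^p/\alpha$, leaving the other terms fixed. The coefficient of $s^2$ in the objective is
\[
(1+\gamma)\sum_p|u^p|^2-2\sum_{p<r}\big(\ip{R,D_pD_rt}-\gamma\alpha^2m_pm_r\big).
\]
Since $\ip{R,D_p^2t}=\gamma\alpha^2|Dv^p|^2$, this equals
\[
(1+\gamma)\sum_p|u^p|^2+\sum_{p<r}\big(\ip{R,\Delta_{pr}^2t}-\gamma\|\Delta_{pr}t\|^2\big).
\]
These coefficients are nonnegative. Sum them over the terms, and put
\[
U=\sum_{i,p}|u_i^p|^2,\qquad Y=\sum_i\sum_{p<r}\|\Delta_{pr}t_i\|^2 .
\]
Using $\Delta_{pr}T=0$ and \eqref{eq:schur}, we get $0\le(1+\gamma)U-(\gamma+\lambda)Y$. On the other hand,
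\[
\|\Delta_{pr}t\|^2=|u^p|^2+|u^r|^2+\alpha^2(m_p-m_r)^2,
\]
so $Y\ge(n-1)U$. The hypothesis says that $1+\gamma<(n-1)(\gamma+\lambda)$, and hence $Y=0$. This holds for every $D$, so each $t_i$ is a diagonal tensor. A diagonal tensor of rank one is a multiple of some $e_a^{\otimes n}$. \qed

\section{The Gauss--Newton form of the null plane family}\label{app:GN}
We prove Lemma~\ref{lem:GN}. We may assume that $q$ is large.

\subsection{Fourier reduction}
For $p\in\FF_q^3$, let $r(p)$ be the number of $z\in\cC$ with $p-z\in\cC$. Such a $z$ satisfies $2p\cdot z=p\cdot p$. There are three cases.
\begin{itemize}[leftmargin=*]
\item If $p=0$, then $r(p)=q^2-1$.
\item If $p\in\cC$, the solutions are the $tp$ with $t\ne0,1$, so $r(p)=q-2$.
\item If $p\cdot p\ne0$, there is one solution on each null line not orthogonal to $p$. At most two null lines are orthogonal to $p$, so $q-1\le r(p)\le q+1$.
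\end{itemize}

Let $\zeta$ be a primitive $q$th root of unity. For $z\in\cC$, consider the vector that equals $\zeta^{-b}/\sqrt q$ at the plane $\{c:z\cdot c=b\}$, for each $b$, and is zero on the other parallel classes. These vectors form an orthonormal basis of the complexification of $V$. In this basis, $\varphi_c$ has coordinates $\zeta^{z\cdot c}/\sqrt{|\cC|}$. Put $\hat u(p)=\sum_c\zeta^{p\cdot c}u_c$, so that $\sum_p|\hat u(p)|^2=q^3|u|^2$.

The components of the $u_c$ in $V$ and in $V^\perp$ produce orthogonal tensors, so we treat them separately. If all $u_c\in V^\perp$, the quantity in Lemma~\ref{lem:GN} equals
\[
\Big\|\sum_c\varphi_c^{\otimes2}\otimes u_c\Big\|^2=\frac1{|\cC|^2}\sum_pr(p)|\hat u(p)|^2\ge\frac{(q-2)q^3}{|\cC|^2}|u|^2,
\]
as required.

Now let all $u_c\in V$. For $\sigma\in\FF_q^3$ and $z\in\cC$, let $f_\sigma(z)$ be the $z$-coordinate of $\hat u(\sigma-z)$. The coordinate of $\sum_c\sym(\varphi_c^{\otimes2}\otimes u_c)$ at a triple $(z,z',z'')$ with sum $\sigma$ is
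\[
\frac{f_\sigma(z)+f_\sigma(z')+f_\sigma(z'')}{3|\cC|}.
\]
The quantity in Lemma~\ref{lem:GN} is therefore $|\cC|^{-2}\sum_\sigma F_\sigma(f_\sigma)$, where
\[
F_\sigma(f)=\frac13\sum_{\substack{z,z',z''\in\cC\\ z+z'+z''=\sigma}}|f(z)+f(z')+f(z'')|^2 .
\]
Since $\sum_\sigma|f_\sigma|^2=q^3|u|^2$, it suffices to show that
\begin{equation}\label{eq:goal}
F_\sigma(f)\ge\big(q-O(\sqrt q)\big)|f|^2\qquad\text{for all $\sigma$ and all }f:\cC\to\mathbb C .
\end{equation}
Call $z,z'\in\cC$ \emph{neighbors} if $\sigma-z-z'\in\cC$, allowing $z=z'$, and let $M$ be the adjacency matrix. Expanding the square,
\begin{equation}\label{eq:F}
F_\sigma(f)=\sum_zr(\sigma-z)|f(z)|^2+2\ip{f,Mf}.
\end{equation}
Since $r\ge q-2$, the bound \eqref{eq:goal} holds whenever $\lambda_{\min}(M)\ge-O(\sqrt q)$.

\subsection{The case $\sigma=0$}
Here $z$ and $z'$ are neighbors exactly when they lie on the same null line and $z+z'\ne0$. So $M$ is a direct sum of all-ones matrices minus a permutation matrix, and $\lambda_{\min}(M)\ge-1$.

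\subsection{The case $\sigma\in\cC$}
First discard from $F_\sigma$ the triples that contain $\sigma$, namely the permutations of $(\sigma,z,-z)$. What remains is a form of the shape \eqref{eq:F} on $\cC\setminus\{\sigma\}$, with the coefficients $r(\sigma-z)$ lowered by at most $2$. Write $p=\sigma-z$ and $p'=\sigma-z'$. Then
\[
(\sigma-z-z')\cdot(\sigma-z-z')=2p\cdot p' .
\]
Let $M'$ be the indicator matrix of the relation $p\cdot p'=0$. The new adjacency matrix is obtained from $M'$ by deleting the pairs with $z+z'\in\{0,\sigma\}$, a change of norm at most $2$.

If $z$ lies on the line of $\sigma$, then $p\cdot p'=0$ exactly when $z'$ does too. These vertices form an all-ones block of $M'$. For the other vertices $p\cdot p=2\sigma\cdot p\ne0$, so $p$ is determined by the line that it spans. Their block is thus a principal submatrix of the orthogonality matrix $Q$ of the projective plane over $\FF_q$. The matrix $Q$ has row sums $q+1$ and satisfies $Q^2=qI+J$, with $J$ the all-ones matrix. Hence $\lambda_{\min}(Q)\ge-\sqrt q$, and
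\begin{equation}\label{eq:partial}
F_\sigma(f)\ge\big(q-O(\sqrt q)\big)\sum_{z\ne\sigma}|f(z)|^2 .
\end{equation}

To control $f(\sigma)$, use the triples $(\sigma,z,-z)$ with $z\ne\pm\sigma$. They give
\[
(q^2-3)|f(\sigma)|^2\le6F_\sigma(f)+8\sum_{z\ne\sigma}|f(z)|^2\le7F_\sigma(f).
\]
Together with \eqref{eq:partial}, this proves \eqref{eq:goal}.

\subsection{The case $\sigma\cdot\sigma\ne0$}
Call $z\in\cC$ \emph{special} if $p=\sigma-z\in\cC$, and \emph{ordinary} otherwise. Since $\sigma\notin\cC$, an ordinary vertex has $p\cdot p\ne0$. A special vertex satisfies $2\sigma\cdot z=\sigma\cdot\sigma$, so each null line contains at most one.

Let $z$ be special. Its neighbors are the vectors $tp$ with $t\ne0,1$. They are ordinary, because $p$ is the special vertex on their line. Each of them also determines $p$, and hence $z$. The edges at special vertices therefore form disjoint stars with $q-2$ leaves, and contribute at most $\sqrt q$ to the norm of $M$. It remains to bound from below the matrix $M_0$ induced on the ordinary vertices. Its row sums lie between $q-2$ and $q+1$.

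We first split the ordinary vertices into two classes. Let $\chi$ be the quadratic character of $\FF_q$, with $\chi(0)=0$. For $z=s(\xi^2,\xi\eta,\eta^2)$ put $\varsigma(z)=\chi(s)$. This is well defined, since $s$ is determined up to a nonzero square. Set
\[
\kappa(z)=\varsigma(z)\,\chi\big((\sigma-z)\cdot(\sigma-z)\big),
\]
which is $\pm1$ on ordinary vertices and $0$ on special ones. Let $z,z'$ be ordinary neighbors, and put $z''=\sigma-z-z'$. Then $(\sigma-z)\cdot(\sigma-z)=2z'\cdot z''\ne0$, and likewise with $z$ and $z'$ exchanged. By \eqref{eq:product},
\[
\kappa(z)=\chi(2)\varsigma(z)\varsigma(z')\varsigma(z'')=\kappa(z').
\]
So $M_0$ splits into two blocks according to the sign of $\kappa$. The sum of $\kappa$ along the null line through $z$ is
\[
\varsigma(z)\sum_{t}\chi\big(t(\sigma\cdot\sigma-2t\,\sigma\cdot z)\big).
\]
The polynomial in $t$ is either linear or a quadratic with distinct roots, so the sum has absolute value at most $1$. Each block therefore has $q^2/2+O(q)$ vertices.

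Next, two distinct ordinary vertices $z,z'$ have at most two common neighbors. Indeed, with $p=\sigma-z$ and $p'=\sigma-z'$, a common neighbor $h$ lies on both affine planes
\[
2p\cdot h=p\cdot p,\qquad 2p'\cdot h=p'\cdot p' .
\]
These planes avoid the origin. They are distinct, because $p/(p\cdot p)$ determines $p$. Their intersection is thus empty or an affine line avoiding the origin. Three points of $\cC$ on such a line would give three coplanar null lines, which is impossible.

Finally, let $Z$ be one of the two blocks of $M_0$. The matrix $2J-Z^2$ has nonnegative off-diagonal entries and diagonal entries $O(q)$. Its row sums are
\[
2\big(q^2/2+O(q)\big)-\big(q+O(1)\big)^2=O(q).
\]
Its absolute row sums, and hence its operator norm, are therefore $O(q)$. Since $J$ has rank one, all but one of the eigenvalues of $Z$ are $O(\sqrt q)$ in absolute value. The exception is the Perron eigenvalue, which is at least $q-2$. Hence $\lambda_{\min}(M)\ge-O(\sqrt q)$. This proves \eqref{eq:goal} and Lemma~\ref{lem:GN}. \qed

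\end{document}
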